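\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand\pt[1]{\frac{\partial #1}{\partial t}}
\newcommand\px[1]{\frac{\partial #1}{\partial x}}
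\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}

\title{The minimal null control time of one-dimensional first-order $3\times 3$ linear hyperbolic systems can encode any Diophantine equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We exhibit an arithmetic obstruction to Russell's problem of finding the minimal null control time of one-dimensional linear hyperbolic systems.
It appears already for three equations with constant speeds, two boundary controls and piecewise constant couplings.
As a function of the position of one interface, the minimal time can be a rescaled Thomae function, so that no o-minimal formula describes it.
Deciding null controllability in a fixed time is coNP-hard for a single system with rational data.
When the interfaces depend affinely on parameters in a cube, it is undecidable whether all the systems of the family are null controllable in that time.
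These results follow from an exact algebraic expression of the minimal time.
The expression holds for systems with any number of negative speeds, one positive speed and no boundary reflection, when the couplings in the uncontrolled equation are piecewise Lipschitz and do not all vanish at the uncontrolled end.
\end{abstract}

\vspace{0.2cm}
\noindent\textbf{AMS Subject Classifications.} 35L40, 93B05, 11U05, 68Q17

\section{Introduction and main results}

\subsection{Problem description}

Let $m\geq 1$ and $n=m+1$.
We study how much time is needed to bring to rest the solutions of
\begin{equation}\label{syst}
\begin{dcases}
\pt{y}(t,x)+\Lambda(x)\px{y}(t,x)=M(x)y(t,x),\\
y_j(t,1)=u_j(t) \quad (1\leq j\leq m), \qquad y_n(t,0)=0,\\
y(0,x)=y^0(x),
\end{dcases}
\quad t\in(0,T),\ x\in(0,1).
\end{equation}
The state $y$ has $n$ real components and the control is $u=(u_1,\ldots,u_m)$.
The internal coupling matrix $M=(M_{il})$ belongs to $L^\infty(0,1)^{n\times n}$.
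The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous, with
\begin{equation}\label{speeds}
\lambda_1(x)<\cdots<\lambda_m(x)<0<\lambda_n(x),\quad \forall x\in[0,1].
\end{equation}
The general class considered in the literature has $p\geq1$ positive speeds and a boundary condition $y_+(t,0)=Qy_-(t,0)$, where $y_-$ and $y_+$ collect the components with negative and positive speeds.
The system \eqref{syst} is the case $p=1$, $Q=0$.

Set $H=L^2(0,1)^n$.
Any $y^0\in H$ and $u\in L^2(0,T)^m$ determine a unique solution along the characteristics, which lies in $C^0([0,T];H)\cap C^0([0,1];L^2(0,T)^n)$ (see \cite[Appendix A]{CHOS21}).

\begin{definition}
For $T>0$, let $\NC_T$ be the space of the $y^0\in H$ for which some control gives $y(T,\cdot)=0$.
The system is \textbf{null controllable in time $T$} if $\NC_T=H$.
The infimum $\Tinf$ of these times is the \textbf{minimal null control time}.
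\end{definition}

The spaces $\NC_T$ increase with $T$.
Throughout the article, the indices $i,l$ of components range over $\ens{1,\ldots,n}$ and $j$ ranges over $\ens{1,\ldots,m}$.
We write
$$
\mu_i(x)=\int_0^x\frac{d\xi}{\lambda_i(\xi)},\quad
T_i=|\mu_i(1)|,\quad
\psi_j=\mu_n-\mu_j,\quad
e_i(x)=\exp\left(-\int_0^x\frac{M_{ii}(\xi)}{\lambda_i(\xi)}\,d\xi\right).
$$
Thus $T_1<\cdots<T_m$, and $\psi_j(x)$ is the time needed to go from $x$ to $0$ with the speed $\lambda_j$ and to come back with the speed $\lambda_n$.

\subsection{Literature}

Russell \cite{Rus78} proved that every system of the general class is null controllable in time $T_m+T_{m+1}$, and he asked for the smallest control time.
The answer is known in a growing list of cases.
Weck \cite{Wec82} found it for $M=0$.
Coron and Nguyen \cite{CN19,CN21} obtained a smaller sufficient time for a generic class of matrices $Q$.
Hu and Olive found the minimal time when $Q$ has full row rank \cite{HO21a}, which for $p=1$ leaves only $Q=0$, and they found its extreme values as $M$ varies \cite{HO22}.

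Our starting point is their work \cite{HO21b} on \eqref{syst} with $m=1$.
By means of the Titchmarsh convolution theorem, they proved that
\begin{equation}\label{HO formula}
\Tinf=\max\ens{T_1,\ T_2,\ T_1+T_2-\psi_1(\ell)},
\end{equation}
where $(0,\ell)$ is the largest interval of this form on which $M_{21}$ vanishes.
This showed that the minimal time can depend on where the coupling is located.
Later works treat one control and a large class of constant coefficients \cite{HO26a}, smooth coefficients with a nondegenerate Taylor expansion at $x=0$ \cite{HO25}, and a class of rank deficient matrices $Q$ which reduces to the case of one control \cite{HOX26}.
A survey is given in \cite{HO26b}, and the general problem is stated as open in \cite{HO26a}.

The closed formulas obtained in these works are maxima of sums of travel times, selected by rank or support conditions.
One could hope for a formula of this kind for all systems, or at least for piecewise constant coefficients.
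We show that there is none, and that one more control than in \eqref{HO formula} is enough for this.

Arithmetic conditions are familiar for networks of strings \cite{DZ06} and for hyperbolic systems with few controls \cite{CFMS23}, where they decide whether controllability holds at all.
The systems \eqref{syst} are always null controllable, and here arithmetic determines the value of the control time.
For hardness and undecidability in other parts of control theory we refer to \cite{BT00,BP20}.

\subsection{Main results and comments}

Our first result is about the following $3\times3$ system:
\begin{equation}\label{model}
\begin{dcases}
\pt{y_1}-2\px{y_1}=0,\qquad \pt{y_2}-\px{y_2}=0,\qquad \pt{y_3}+\px{y_3}=c_1(x)y_1+c_2(x)y_2,\\
y_1(t,1)=u_1(t),\quad y_2(t,1)=u_2(t),\quad y_3(t,0)=0,\qquad y(0,x)=y^0(x).
\end{dcases}
\end{equation}
Here $T_1=1/2$, $T_2=T_3=1$, $\psi_1(x)=3x/2$ and $\psi_2(x)=2x$.
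We take for couplings the step functions
\begin{equation}\label{steps}
c_j=\sum_{\nu} h_{j\nu}\,\ind_{(x_{j\nu},1)},\quad j=1,2,
\end{equation}
with finitely many heights $h_{j\nu}\in\Z$ and interfaces $x_{j\nu}\in[0,1)$.

\begin{theorem}\label{main thm}
The system \eqref{model} has the following properties.
\begin{enumerate}[(i)]
\item\label{item thomae}
Let $c_1=\ind_{(0,1/6)}$ and $c_2=\ind_{(0,\alpha/8)}$ with $\alpha\in(0,1]$. Then
$$
\Tinf=
\begin{dcases}
\frac54+\frac1{4q} & \text{if $\alpha$ is rational, with denominator $q$ in lowest terms,}\\
\frac54 & \text{if $\alpha$ is irrational.}
\end{dcases}
$$
The system is null controllable in time $\Tinf$ if, and only if, $\alpha$ is rational.

\item\label{item dioph}
From any polynomial $P\in\Z[X_1,\ldots,X_r]$ one can compute integers $h_{j\nu}$ and affine functions $x_{j\nu}:(0,1)^{r+1}\to[0,1)$ with rational coefficients such that, for every $\theta=(\theta_0,\ldots,\theta_r)\in(0,1)^{r+1}$, the following are equivalent:
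\begin{itemize}
\item the system \eqref{model}-\eqref{steps} with interfaces $x_{j\nu}(\theta)$ is not null controllable in time $4/3$;
\item the ratios $\theta_1/\theta_0,\ldots,\theta_r/\theta_0$ are integers and $P(\theta_1/\theta_0,\ldots,\theta_r/\theta_0)=0$.
\end{itemize}
Consequently, no algorithm decides, given integer heights and rational affine interfaces, whether the system is null controllable in time $4/3$ for every $\theta$.

\item\label{item NP}
For a single system \eqref{model}-\eqref{steps}, with integer heights and rational interfaces written in binary, deciding null controllability in time $4/3$ is coNP-hard.
\end{enumerate}
\end{theorem}

\begin{remark}
Item \ref{item thomae} gives a precise meaning to the absence of a formula.
A function of one variable which is definable in an o-minimal expansion of the real field has finitely many discontinuities \cite[Chapter 3]{vdD98}.
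By \cite{vdDM94}, this covers every finite expression built from algebraic operations, $\exp$, $\log$, restricted analytic functions, maxima, minima and case distinctions on signs or ranks.
The function $\alpha\mapsto\Tinf$ is discontinuous at every rational number of $(0,1]$.
\end{remark}

\begin{remark}
The dimension $3$ is the smallest possible.
For $m=1$, constant rational speeds and a step function $M_{21}$ with fixed heights, the time \eqref{HO formula} is attained \cite{HO21b} and it is a piecewise affine function of the interfaces, with finitely many polyhedral pieces.
The question in \ref{item dioph} is then decidable by linear programming.
Note also that the undecidability in \ref{item dioph} concerns families. We do not prove it for a single system.
\end{remark}

Theorem \ref{main thm} comes from an exact expression of $\Tinf$ for \eqref{syst}.
Set $c_j=M_{nj}$. Our assumption is:
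\begin{equation}\label{H}
\begin{gathered}
c_1,\ldots,c_m \text{ are piecewise Lipschitz, with finitely many pieces,}\\
\text{and } c_J(0^+)\neq0 \text{ for some } J\in\ens{1,\ldots,m}.
\end{gathered}
\tag{H}
\end{equation}
The other entries of $M$ are arbitrary in $L^\infty(0,1)$.

\begin{definition}
Let $\Pol$ be the ring of the finite sums $f=\sum_a f_az^a$ with real coefficients $f_a$ and \emph{real} exponents $a\geq0$.
We denote by $\deg f$ and $\ord f$ the largest and smallest exponents of $f$, with $\deg0=-\infty$, and we set
$$[f]=\sum_{a<T_n}f_az^a.$$
Under \eqref{H}, the \textbf{jump polynomials} $k_j=\sum_a k_{j,a}z^a\in\Pol$ of the system \eqref{syst} are
\begin{equation}\label{def k}
k_j=\sum_{x\geq 0,\ \psi_j(x)<T_n}\left(\tilde c_j(x^+)-\tilde c_j(x^-)\right)z^{\psi_j(x)},
\qquad
\tilde c_j=\frac{\lambda_j}{\lambda_j-\lambda_n}\,\frac{e_n}{e_j}\,c_j,
\end{equation}
where $\tilde c_j$ is extended by zero outside $(0,1)$.
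In particular $k_{J,0}\neq0$.
Finally, the degree of their greatest common divisor is defined as
$$\Delta(k_1,\ldots,k_m)=\sup\ens{\deg g \ \middle|\ g\in\Pol \text{ divides } k_1,\ldots,k_m \text{ in } \Pol}.$$
\end{definition}

\begin{theorem}\label{thm formula}
Assume \eqref{H} and set
\begin{equation}\label{def Tstar}
T^*=T_n+\sup_{f\in\Pol,\ [f]\neq0}\ \min_{1\leq j\leq m}\left(T_j-\deg[k_jf]\right).
\end{equation}
\begin{enumerate}[(i)]
\item\label{item pade}
The minimal null control time of \eqref{syst} is $\Tinf=\max\ens{T_m,\ T_n,\ T^*}$.
\item\label{item gcd}
If moreover $2\deg k_j\leq T_n-(T_m-T_1)$ for every $j$, then
$$T^*=T_n+\min_{1\leq j\leq m}\left(T_j-\deg k_j\right)+\Delta(k_1,\ldots,k_m).$$
\end{enumerate}
\end{theorem}

The supremum in \eqref{def Tstar} is a simultaneous Pad\'e approximation problem with real exponents.
It is at most $T_J$, because $[k_Jf]\neq0$ whenever $[f]\neq0$.

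\begin{example}\label{examples}
~
\begin{enumerate}[(E1)]
\item
If $m=1$, we can choose $f$ with $[k_1f]=1$. Hence $\Tinf=T_1+T_2$, which is \eqref{HO formula} with $\ell=0$.

\item
If the $c_j$ have no jump inside $(0,1)$, the $k_j$ are constants and $\Tinf=\max\ens{T_m,T_n+T_J}$, where $J$ is the first index with $c_J(0)\neq0$.
For smooth coefficients this follows from \cite{HO25}.

\item\label{ex model}
Let $k_1,k_2\in\Pol$ have degrees at most $1/4$. Assume that $k_1\neq0$ and that one of them has a nonzero constant term.
In \eqref{model}, take
\begin{equation}\label{c from k}
c_1=\sum_a k_{1,a}\ind_{(2a/3,1)},\qquad c_2=\sum_a k_{2,a}\ind_{(a/2,1)}.
\end{equation}
The jump polynomials are $\frac23k_1$ and $\frac12k_2$, and these constant factors play no role.
Item \ref{item gcd} applies, the minimum is reached at $j=1$, and $T^*\geq5/4$. Therefore
\begin{equation}\label{model formula}
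\Tinf=\frac32-\deg k_1+\Delta(k_1,k_2).
\end{equation}
\end{enumerate}
\end{example}

\begin{remark}
The cascade structure of \eqref{model} is not the cause of Theorem \ref{main thm}.
By Theorem \ref{thm formula}, the identity \eqref{model formula} is unchanged if arbitrary bounded off-diagonal couplings are added to the first two equations.
The discontinuity of the couplings is not the cause either, since the same control times occur with $C^\infty$ couplings (Proposition \ref{prop smooth}).
\end{remark}

Section \ref{sect red} reduces the control problem to a system of difference equations on an interval.
Section \ref{sect can} finds the critical time of that system; the point is that incommensurable delays cost no extra time.
Theorems \ref{thm formula} and \ref{main thm} are proved in Section \ref{sect proof}.
Section \ref{sect ext} deals with smooth couplings and larger systems.

\section{Reduction to a canonical form}\label{sect red}

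We let $\Pol$ act on functions by delays: $(f*\varphi)(t)=\sum_af_a\varphi(t-a)$.
Set
$$I_j(T)=(T_j+T_n-T,\ T_n).$$
The \emph{canonical system}, whose unknown is a function $\varphi$ on $(-\infty,T_n)$, is
\begin{equation}\label{can syst}
\begin{dcases}
k_j*\varphi=0 & \text{in } I_j(T),\quad 1\leq j\leq m,\\
\varphi=0 & \text{in } (-\infty,0).
\end{dcases}
\end{equation}
Functions defined on an interval are always extended by zero.
The observability inequality associated with \eqref{can syst} reads
\begin{equation}\label{obs}
\exists C>0,\quad\forall\varphi\in L^2(0,T_n),\qquad \norm{\varphi}_{L^2(0,T_n)}\leq C\sum_{j=1}^m\norm{k_j*\varphi}_{L^2(I_j(T))}.
\end{equation}
This section proves the following.

\begin{proposition}\label{prop red}
Assume \eqref{H} and let $T\geq\max\ens{T_m,T_n}$.
\begin{enumerate}[(i)]
\item\label{red nec}
If \eqref{syst} is null controllable in time $T$, then the $L^2$ solutions of \eqref{can syst} form a finite dimensional space.
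\item\label{red suf}
If \eqref{obs} holds, then \eqref{syst} is null controllable in every time $T'>T$.
\item\label{red exact}
For the system \eqref{model} with step functions $c_1,c_2$, null controllability in time $T$ is equivalent to \eqref{obs}.
\end{enumerate}
\end{proposition}

We use three known ideas: the exchange of $t$ and $x$ \cite{LR03}, the compactness of couplings between distinct speeds \cite{NRL86,HO21a}, and the differentiation of an equation without boundary reflection \cite[Lemma 2.4]{HO25}.

\subsection{Parametrization by the trace at $x=0$}

Set $Y_i(t,x)=e_i(x)y_i(t+\mu_i(x),x)$ and $a_{il}=e_iM_{il}/(\lambda_ie_l)$.
Integrated along the characteristics from $x=0$, the equations in \eqref{syst} become
\begin{equation}\label{sideways}
Y_i(t,x)=w_i(t)+\sum_{l\neq i}\int_0^xa_{il}(\xi)\,Y_l\left(t+\mu_i(\xi)-\mu_l(\xi),\xi\right)d\xi,
\end{equation}
where $w=y(\cdot,0)$.
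This is a linear ODE in $x$ in the space $L^2(\R)^n$, with bounded coefficients.
For each $w\in L^2(\R)^n$ it has a unique solution $Y$, which is Lipschitz from $[0,1]$ to $L^2(\R)^n$.
We denote by $y^w\in C^0(\R;H)$ the corresponding solution of the equations in $\R\times(0,1)$.
Since $1/\lambda_m\leq1/\lambda_i\leq1/\lambda_n$, the usual domain of dependence property holds: a solution of the equations is determined near $(t,x)$ by its trace at $x=0$ near the interval
\begin{equation}\label{dependence}
[t-\mu_n(x),\ t-\mu_m(x)]\subset[t-T_n,\ t+T_m].
\end{equation}
Let
\begin{align*}
W_T&=\ens{w\in L^2(-T_n,T)^n \ \middle|\ w_n=0 \text{ in } (0,T)},\\
Z_T&=\ens{w\in W_T \ \middle|\ Y_n(\cdot,1)=0 \text{ in } (T-T_n,+\infty)},
\end{align*}
and let $A:W_T\to H$ be the bounded operator $Aw=y^w(0,\cdot)$.

\begin{lemma}\label{lem param}
We have $\NC_T=A(Z_T)$ for every $T>0$. Moreover, $\NC_{T_m+T_n}=H$.
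\end{lemma}

\begin{proof}
The equations are well-posed backward in time when $y_1,\ldots,y_m$ are prescribed at $x=0$ and $y_n$ is prescribed at $x=1$.
We call backward problem the case where these boundary data are zero.

Let $y$ solve \eqref{syst} with $y(T,\cdot)=0$.
Extend it by zero for $t>T$ and by the backward problem for $-T_n<t<0$.
Its trace $w$ at $x=0$ belongs to $W_T$, and $y^w=y$ for $t\geq0$ by \eqref{dependence}.
Hence $Aw=y^0$ and $y^w_n(t,1)=0$ for $t>T$. The latter means that $w\in Z_T$.

Conversely, let $w\in Z_T$.
For $t>0$, the function $y^w$ solves \eqref{syst} with $y^0=Aw$ and $u_j=y_j^w(\cdot,1)$.
It vanishes for $t\geq T+T_n$ by \eqref{dependence}, and it solves the backward problem in $(T,T+T_n)$.
Thus $y^w(T,\cdot)=0$.

Finally, for any $y^0\in H$, solve \eqref{syst} with $u=0$, extend the solution to $t>-T_n$ as above, and let $w$ be the restriction of its trace to $(-T_n,T_m)$.
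By \eqref{dependence}, $y^w(0,\cdot)=y^0$ and $y^w(T_m+T_n,\cdot)=0$.
\end{proof}

\subsection{Compactness of the remainders}

Define $A_0:W_T\to H$ and $B_0:W_T\to L^2(T-T_n,T)$ by
$$
(A_0w)_i(x)=\frac{w_i(-\mu_i(x))}{e_i(x)},\qquad
(B_0w)(t)=-\sum_{j=1}^m\sum_ak_{j,a}\,w_j(t+a).
$$

\begin{lemma}\label{lem compact}
Let $T>0$.
\begin{enumerate}[(i)]
\item\label{comp A}
For any $M\in L^\infty$, the operators $w\mapsto Y(\cdot,1)-w\in L^2(\R)^n$ and $A-A_0$ are compact on $W_T$.
\item\label{comp B}
Assume \eqref{H} and $T\geq T_n$.
Then $Bw=\pt{Y_n}(\cdot,1)$ defines a bounded operator $B:W_T\to L^2(T-T_n,T)$.
We have $Z_T=\ker B$, and $B-B_0$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w^\nu$ tend weakly to zero in $W_T$. Let $Y^\nu$ solve \eqref{sideways} with this data, and set $R^\nu=Y^\nu-w^\nu$.
\begin{enumerate}[1)]
\item
Let $i\neq l$ and $b\in L^\infty(0,1)$.
By \eqref{speeds}, $\mu_i-\mu_l$ is a bi-Lipschitz change of variable. Hence the functions
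\begin{equation}\label{transversal}
(t,x)\longmapsto\int_0^xb(\xi)\,w_l^\nu\left(t+\mu_i(\xi)-\mu_l(\xi)\right)d\xi
\end{equation}
are uniformly bounded, are supported in a fixed bounded set, and tend to zero at every point.
By \eqref{sideways},
\begin{equation}\label{eq R}
R_i^\nu(t,x)=E_i^\nu(t,x)+\sum_{l\neq i}\int_0^xa_{il}(\xi)\,R_l^\nu\left(t+\mu_i(\xi)-\mu_l(\xi),\xi\right)d\xi,
\end{equation}
where $E_i^\nu$ is a sum of functions of the form \eqref{transversal}.
Gr\"onwall's inequality and dominated convergence give
\begin{equation}\label{R to zero}
\norm{R^\nu(\cdot,x)}_{L^2(\R)^n}\to0\quad\text{for every } x\in[0,1],
\qquad \int_0^1\norm{R^\nu(\cdot,\xi)}_{L^2(\R)^n}d\xi\to0.
\end{equation}
The function $e_i\,((A-A_0)w^\nu)_i$ is the right-hand side of \eqref{eq R} at $t=-\mu_i(x)$.
Its first term tends to zero in $L^2(0,1)$ by dominated convergence.
By Minkowski's inequality, the $L^2(0,1)$ norm of its second term is at most a constant times the integral in \eqref{R to zero}.
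This proves \ref{comp A}.

\item
We have $a_{nj}=\tilde c_j\psi_j'$ and $w_n(t)=0$ for $t>0$. Thus
$$Y_n(t,1)=\sum_{j=1}^m\int_0^1\tilde c_j(\xi)\psi_j'(\xi)\,Y_j(t+\psi_j(\xi),\xi)\,d\xi,\quad t>0.$$
By \eqref{sideways}, in the sense of distributions in $t$,
$$
\psi_j'(\xi)\pt{Y_j}(t+\psi_j(\xi),\xi)
=\frac{d}{d\xi}\Big(Y_j(t+\psi_j(\xi),\xi)\Big)-\sum_{l\neq j}a_{jl}(\xi)Y_l(t+\mu_n(\xi)-\mu_l(\xi),\xi).
$$
We integrate by parts on each interval where $\tilde c_j$ is Lipschitz, which is justified by mollifying in $t$.
For $t>0$ we get
\begin{equation}\label{derivative}
\begin{aligned}
\pt{Y_n}(t,1)={}&-\sum_j\sum_{x\in[0,1]}\left(\tilde c_j(x^+)-\tilde c_j(x^-)\right)Y_j(t+\psi_j(x),x)\\
&-\sum_j\int_0^1\tilde c_j'(\xi)\,Y_j(t+\psi_j(\xi),\xi)\,d\xi\\
&-\sum_j\sum_{l\neq j}\int_0^1\tilde c_j(\xi)a_{jl}(\xi)\,Y_l(t+\mu_n(\xi)-\mu_l(\xi),\xi)\,d\xi,
\end{aligned}
\end{equation}
where $\tilde c_j'\in L^\infty(0,1)$ is the almost everywhere derivative.
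Hence $Y_n(\cdot,1)\in H^1(0,+\infty)$ and $B$ is bounded.
By \eqref{dependence}, $Y_n(t,1)=0$ for $t>T$. Since $T-T_n\geq0$, it follows that $Z_T=\ker B$.

\item
Insert $Y^\nu=w^\nu+R^\nu$ in \eqref{derivative} and let $t\in(T-T_n,T)$.
The terms containing $R^\nu$ tend to zero in $L^2$ by \eqref{R to zero}.
The integrals containing $w_l^\nu$ with $l\neq n$ are of the form \eqref{transversal}, so they also tend to zero in $L^2$.
Those containing $w_n^\nu(t)$ vanish.
What remains is the first line of \eqref{derivative} with $w_j^\nu$ in place of $Y_j$.
It equals $B_0w^\nu$, because $w_j^\nu(t+a)=0$ when $a\geq T_n$.
This proves \ref{comp B}. \qedhere
\end{enumerate}
\end{proof}

The next bound is known \cite{HO22}. It follows quickly from the above.

\begin{lemma}\label{lem lower}
For any $M\in L^\infty$, null controllability in time $T$ implies $T\geq\max\ens{T_m,T_n}$.
\end{lemma}

\begin{proof}
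By Lemma \ref{lem param}, $A$ maps the closed space $Z_T$ onto $H$.
So for no $i$ and no nonempty open interval $\omega\subset(0,1)$ is the map $w\in Z_T\mapsto(Aw)_i\in L^2(\omega)$ compact.
By Lemma \ref{lem compact}, the same is true of $A_0$.

If $T<T_m$, this fails because $(A_0w)_m=0$ on $\ens{-\mu_m>T}$.
If $T<T_n$, then for $w\in Z_T$ we have $w_n=w_n-Y_n(\cdot,1)$ in $(T-T_n,0)$, and the right-hand side depends compactly on $w$.
The property then fails for $(A_0w)_n$ on $\ens{\mu_n<T_n-T}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop red}}

We use the following classical fact. If a bounded operator between Hilbert spaces has a range of finite codimension, then so has every compact perturbation of it (see \cite[Chapter IV, Theorem 5.26]{Kat66}).

\begin{proof}[Proof of Proposition \ref{prop red}]
Consider $F=(A,B)$ and $F_0=(A_0,B_0)$, acting from $W_T$ to $H\times L^2(T-T_n,T)$.
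By Lemmas \ref{lem param} and \ref{lem compact}, $F-F_0$ is compact and
\begin{equation}\label{NT range}
\NC_T=\ens{y^0\in H \ \middle|\ (y^0,0)\in\Ran F}.
\end{equation}
\begin{enumerate}[1)]
\item
The space $W_T$ is the direct sum of
$$
W'=\prod_jL^2(0,T_j)\times L^2(-T_n,0),\quad
W''=\prod_jL^2(T_j,T)\times\ens{0},\quad
W'''=L^2(-T_n,0)^m\times\ens{0}.
$$
The operator $F_0$ vanishes on $W'''$. The operator $A_0$ vanishes on $W''$ and is an isomorphism from $W'$ onto $H$.
Therefore $\Ran F_0$ has the same codimension as the range of $K=-B_0|_{W''}$.

Identify $L^2(T-T_n,T)$ with $L^2(0,T_n)$ by translation. The same translation maps $(T_j,T)$ onto $I_j(T)$, and then
$$K^*\varphi=\left((k_j*\varphi)|_{I_j(T)}\right)_{1\leq j\leq m}.$$
So $\ker K^*$ is the space of $L^2$ solutions of \eqref{can syst}, and $K$ is onto if, and only if, \eqref{obs} holds.

Note also that $B_0$ is onto.
Indeed, on the vectors $w$ whose only nonzero component is $w_J\in L^2(T-T_n,T)$, it acts as $-k_{J,0}\,\mathrm{Id}$ plus a nilpotent operator.

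\item
Assume that $\NC_T=H$.
By \eqref{NT range}, $\Ran F=H\times\Ran B$.
This space has finite codimension, since $B_0$ is onto and $B-B_0$ is compact.
Hence $\Ran F_0$ and $\Ran K$ have finite codimension, which gives \ref{red nec}.

\item
Assume \eqref{obs} and let $T'>T$.
Then $F_0$ is onto, so $\Ran F$ has finite codimension. By \eqref{NT range}, so has $\NC_T$.
The codimension of $\NC_t$ is a nonincreasing integer for $t\geq T$. Thus $\NC_{t_1}=\NC_{t_2}$ for some $T\leq t_1<t_2\leq T'$.

Let $s\geq0$.
A trajectory which reaches zero at time $t_2+s$ belongs at time $s$ to $\NC_{t_2}=\NC_{t_1}$.
Therefore $\NC_{t_2+s}=\NC_{t_1+s}$.
By iteration, $\NC_t=\NC_{t_1}$ for every $t\geq t_1$, and Lemma \ref{lem param} gives $\NC_{t_1}=H$.
This proves \ref{red suf}.

\item
For \eqref{model} with step functions, we have $Y_j=w_j$ for $j=1,2$, and \eqref{derivative} gives $B=B_0$.
Thus $F$ and $F_0$ differ only in the third component of $A$, by a term which depends only on $w_1,w_2$.
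The function $w_3$ enters only in that component and can give it any value.
Hence $\Ran F=\Ran F_0$.
As $B$ is onto, \eqref{NT range} shows that $\NC_T=H$ if, and only if, $F$ is onto. This is equivalent to the surjectivity of $K$, which proves \ref{red exact}. \qedhere
\end{enumerate}
\end{proof}

\section{Study of the canonical system}\label{sect can}

In this section $k_1,\ldots,k_m$ are arbitrary elements of $\Pol$ with $k_{J,0}\neq0$, and $T^*$ is given by \eqref{def Tstar}.

\begin{theorem}\label{thm can}
~
\begin{enumerate}[(i)]
\item\label{can nec}
If $T_m\leq T<T^*$, then the $L^2$ solutions of \eqref{can syst} form an infinite dimensional space.
\item\label{can suf}
If $T>\max\ens{T_m,T^*}$, then \eqref{obs} holds.
\end{enumerate}
\end{theorem}

The second item is the delicate one.
The number $T^*$ only detects the solutions of \eqref{can syst} with finite support, whereas with incommensurable delays the equations can link a point to infinitely many others.
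The invertibility of such operators on a fixed interval is a problem of almost periodic factorization \cite{BKS02}.
We avoid that problem by spending an arbitrarily small amount of time.

\subsection{Uniqueness among all functions}

\begin{lemma}\label{lem unique}
Let $T>\max\ens{T_m,T^*}$.
Let $\varphi:(-\infty,T_n)\to\R$ be any function, possibly unbounded or not measurable, which satisfies \eqref{can syst} at every point.
Then $\varphi=0$.
\end{lemma}

The proof compares the number of points inside a large box with the number near its boundary, in the spirit of the Garden of Eden theorem for linear cellular automata \cite{CSC06}.

\begin{proof}
Suppose that $\varphi(t_0)\neq0$ for some $t_0\in[0,T_n)$.
Fix $\epsilon>0$ such that $t_0+\epsilon<T_n$ and $T-\epsilon>\max\ens{T_m,T^*}$.
We shall construct a nonzero solution with finite support for the time $T-\epsilon$.
\begin{enumerate}[1)]
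\item
The number $1$ and the exponents of the $k_j$ generate a free abelian subgroup of $\R$. Let $b_1,\ldots,b_{d-1}$ be a basis of it, so that $d\geq2$.
Choose $b_d\in(0,\epsilon)$ outside their rational span and set $\Gamma=\Z b_1\oplus\cdots\oplus\Z b_d$.
For $\gamma\in\Gamma$, let $\norm{\gamma}$ be the largest absolute value of its coordinates.
Fix an integer $L\geq1$ such that $\norm{a-a'}\leq L$ for all exponents $a,a'$ of the $k_j$.
For an integer $R\geq L$ and $t\in\R$, set
\begin{align*}
G_R&=\ens{\gamma\in\Gamma \ \middle|\ \norm{\gamma}\leq R,\ 0\leq\gamma<\epsilon},\\
\Sigma_R(t)&=\ens{\gamma\in\Gamma \ \middle|\ R<\norm{\gamma}\leq R+L,\ 0\leq t+\gamma<T_n}.
\end{align*}
There are $c,C>0$, independent of $t$ and $R$, such that for large $R$
\begin{equation}\label{count}
\#G_R\geq cR^{d-1},\qquad \#\Sigma_R(t)\leq CR^{d-2}.
\end{equation}
For the first bound, choose the first $d-1$ coordinates freely in $[-\sigma R,\sigma R]$. One value of the last coordinate puts $\gamma$ in $[0,b_d)$, and this value lies in $[-R,R]$ if the constant $\sigma\in(0,1)$ is small enough.

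For the second bound, one coordinate has its absolute value in $(R,R+L]$, which leaves $2dL$ choices of index and value.
There are $O(R^{d-2})$ choices for $d-2$ of the other coordinates.
The condition $0\leq t+\gamma<T_n$ then leaves a bounded number of choices for the remaining one.

From now on $R$ is fixed so large that \eqref{count} holds and $cR>C$.

\item
Let $\eta$ be the smallest positive element of the finite set $\ens{\gamma\in\Gamma \mid \norm{\gamma}\leq2R}$.
The set $\ens{\varphi\neq0}$ is bounded from below. So it contains a point $t_1\leq t_0$ such that $t_1-\eta$ is smaller than its infimum.

For $\gamma\in G_R$, let $\varphi_\gamma=\varphi(\cdot-\gamma)$ on $(-\infty,T_n)$.
This function satisfies \eqref{can syst} with $T-\epsilon$ in place of $T$.
For $\gamma,\gamma'\in G_R$ we have $t_1+\gamma'<T_n$ and
$$
\varphi_\gamma(t_1+\gamma')=
\begin{dcases}
\varphi(t_1)\neq0 & \text{if } \gamma=\gamma',\\
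0 & \text{if } \gamma>\gamma'.
\end{dcases}
$$
Hence the restrictions of the $\varphi_\gamma$ to $t_1+G_R$ are linearly independent.
Since $\#G_R>\#\Sigma_R(t_1)$, some linear combination $\Phi$ of the $\varphi_\gamma$ vanishes on $t_1+\Sigma_R(t_1)$ but not identically on $t_1+G_R$.

\item
Let $\Omega=\ens{t_1+\gamma \mid \gamma\in\Gamma,\ \norm{\gamma}\leq R}\cap[0,T_n)$ and
$$f=\sum_{s\in\Omega}\Phi(s)z^s\in\Pol.$$
Then $[f]=f\neq0$.
For $s\in I_j(T-\epsilon)$, the coefficient of $z^s$ in $k_jf$ is $\sum_ak_{j,a}(\Phi\ind_\Omega)(s-a)$.
It is zero if none of the points $s-a$ belongs to $\Omega$.

Otherwise, all these points are smaller than $T_n$ and of the form $t_1+\gamma$ with $\norm{\gamma}\leq R+L$.
At such points $\Phi\ind_\Omega=\Phi$, because $\Phi$ vanishes on $t_1+\Sigma_R(t_1)$ and on $(-\infty,0)$.
The coefficient is then $(k_j*\Phi)(s)=0$.

Consequently, $\deg[k_jf]\leq T_j+T_n-(T-\epsilon)$ for every $j$.
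By \eqref{def Tstar}, this gives $T^*\geq T-\epsilon$, a contradiction. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm can}}

\begin{proof}[Proof of Theorem \ref{thm can}]
~
\begin{enumerate}[1)]
\item
Let $T_m\leq T<T^*$.
There are $f\in\Pol$ with $[f]\neq0$ and $\epsilon>0$ such that
$$\deg[k_jf]+\epsilon\leq T_j+T_n-T,\quad 1\leq j\leq m.$$
Let $a_0=\ord f$. Decrease $\epsilon$ so that $a_0+\epsilon$ is smaller than $T_n$ and than the other exponents of $f$.
For $\chi\in L^2(0,\epsilon)$, let $\varphi$ be the restriction of $f*\chi$ to $(-\infty,T_n)$.
On this half-line $k_j*\varphi=[k_jf]*\chi$, which vanishes in $I_j(T)$.
So $\varphi$ solves \eqref{can syst}.
The map $\chi\mapsto\varphi$ is injective, since $\varphi=f_{a_0}\chi(\cdot-a_0)$ in $(a_0,a_0+\epsilon)$.
This proves \ref{can nec}.

\item
Let $T>\max\ens{T_m,T^*}$.
Let $V$ be the real vector space with basis $(\delta_s)_{s<T_n}$, and let $V_0$ be the span of the vectors
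$$\delta_s\quad(s<0),\qquad \sum_ak_{j,a}\delta_{s-a}\quad(s\in I_j(T),\ 1\leq j\leq m).$$
A linear form on $V$ is an arbitrary function on $(-\infty,T_n)$. It vanishes on $V_0$ exactly when this function satisfies \eqref{can syst} at every point.
By Lemma \ref{lem unique}, $V_0=V$.

Thus, for each $t\in[0,T_n)$, the vector $\delta_t$ is a \emph{finite} linear combination of the above vectors.
The intervals $(-\infty,0)$ and $I_j(T)$ are open, so this identity can be translated by any small $\sigma$, with the same coefficients.
We obtain $\sigma_0>0$ and finitely many $\beta_\nu\in\R$, indices $j_\nu$ and points $s_\nu$, with $(s_\nu-\sigma_0,s_\nu+\sigma_0)\subset I_{j_\nu}(T)$, such that every $\varphi\in L^2(0,T_n)$ satisfies
$$\varphi(t+\sigma)=\sum_\nu\beta_\nu\,(k_{j_\nu}*\varphi)(s_\nu+\sigma),\quad\text{for a.e. } |\sigma|<\sigma_0.$$
Let $\eta\in(0,T_n)$. Covering $[0,T_n-\eta]$ by finitely many of these neighborhoods, we bound $\norm{\varphi}_{L^2(0,T_n-\eta)}$ by the right-hand side of \eqref{obs}.

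\item
Take $\eta$ smaller than $T-T_J$ and than the positive exponents of $k_J$.
For $t\in(T_n-\eta,T_n)\subset I_J(T)$ we have
$$k_{J,0}\,\varphi(t)=(k_J*\varphi)(t)-\sum_{a>0}k_{J,a}\,\varphi(t-a),$$
and $t-a<T_n-\eta$ in the last sum.
This bounds $\norm{\varphi}_{L^2(T_n-\eta,T_n)}$ as well and proves \ref{can suf}. \qedhere
\end{enumerate}
\end{proof}

\section{Proof of the main results}\label{sect proof}

If $\Gamma$ is a finitely generated subgroup of $\R$, we denote by $\R[\Gamma]$ the ring of finite sums $\sum_{a\in\Gamma}f_az^a$.
A basis of $\Gamma$ identifies it with a ring of Laurent polynomials in several variables.
It is therefore a unique factorization domain, whose units are the nonzero monomials.
Both $\deg$ and $\ord$ are additive on products.

\subsection{The expression of the minimal time}

\begin{proof}[Proof of Theorem \ref{thm formula}]
~
\begin{enumerate}[1)]
\item
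Null controllability in time $T$ implies $T\geq\max\ens{T_m,T_n}$ by Lemma \ref{lem lower}.
It then implies $T\geq T^*$ by Proposition \ref{prop red} \ref{red nec} and Theorem \ref{thm can} \ref{can nec}.
Conversely, Theorem \ref{thm can} \ref{can suf} and Proposition \ref{prop red} \ref{red suf} give null controllability in every time larger than $\max\ens{T_m,T_n,T^*}$.
This proves \ref{item pade}.

\item
We turn to \ref{item gcd}. Write $\Delta=\Delta(k_1,\ldots,k_m)$. Let $j_0$ minimize $T_j-\deg k_j$, so that $k_{j_0}\neq0$, and set
$$\tau=T_{j_0}-\deg k_{j_0}+\Delta.$$
Let $g\in\Pol$ be a common divisor of the $k_j$.
It has a nonzero constant term, since $k_J$ has one. We may thus assume that $g=1-g_1$, where $g_1$ has only positive exponents.
For $N$ large, $f=1+g_1+\cdots+g_1^N$ satisfies $[gf]=1$.
Then $[k_jf]=k_j/g$ has degree $\deg k_j-\deg g$.
Taking the supremum over $g$, we obtain $T^*\geq T_n+\tau$.

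\item
Suppose that $T^*>T_n+\tau$.
Then there is $f\in\Pol$ with $[f]\neq0$ such that $r_j=[k_jf]$ satisfies $\deg r_j<T_j-\tau$ for every $j$.
In particular,
\begin{equation}\label{deg r}
\deg r_{j_0}<\deg k_{j_0}-\Delta,\qquad \deg r_j<T_m-T_1+\deg k_{j_0}.
\end{equation}
By the assumption in \ref{item gcd}, both $k_jr_{j_0}$ and $k_{j_0}r_j$ have degree smaller than $T_n$.
They have the same truncation $[k_jk_{j_0}f]$. Hence
$$k_jr_{j_0}=k_{j_0}r_j,\quad 1\leq j\leq m.$$
Let $\Gamma$ be generated by the exponents of $f$ and of the $k_j$.
Let $g$ be a greatest common divisor of the $k_j$ in $\R[\Gamma]$, normalized by $\ord g=0$.
Then $g$ and $k_j'=k_j/g$ belong to $\Pol$, so that $\deg g\leq\Delta$.

The element $k_{j_0}'$ divides every $k_j'r_{j_0}$, and the $k_j'$ have no common factor.
Thus $r_{j_0}=hk_{j_0}'$ for some $h\in\R[\Gamma]$, and then $r_j=hk_j'$ for every $j$.
Since $r_J\in\Pol$ is nonzero and $\ord k_J'=0$, we have $h\neq0$ and $\deg h\geq\ord h\geq0$.
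Therefore $\deg r_{j_0}\geq\deg k_{j_0}-\Delta$, which contradicts \eqref{deg r}. \qedhere
\end{enumerate}
\end{proof}

\subsection{Arithmetic consequences}

For a finite sum $f=\sum_af_az^a$ with real exponents, set
$$f^\star=\sum_af_az^{-a},\qquad \hat f(\xi)=\sum_af_ae^{\mathrm{i}a\xi}\quad(\xi\in\R).$$
The map $f\mapsto\hat f$ is multiplicative and sends $ff^\star$ to $|\hat f|^2$.

\begin{lemma}\label{lem zeros}
Let $k_1=z^\eta(1-z^a)^N$, where $\eta\geq0$, $a>0$ and $N\geq1$ is an integer.
Let $k_2\in\Pol$ have a nonzero constant term, and let $o_\ell$ be the order of vanishing of $\hat k_2$ at $2\pi\ell/a$.
Then
$$\Delta(k_1,k_2)\leq a\,\liminf_{L\to+\infty}\frac1L\sum_{\ell=1}^L\min\ens{N,o_\ell}.$$
\end{lemma}

\begin{proof}
Let $g\in\Pol$ be a common divisor. Then $\ord g=0$.
Let $\Gamma$ be generated by $a$, $\eta$ and the exponents of $g$ and $k_1/g$.
We have $\Gamma\cap\Q a=\Z b$, with $a=qb$ for some integer $q\geq1$.
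The quotient $\Gamma/\Z b$ has no torsion, so $b$ is part of a basis of $\Gamma$.
Up to a unit, $k_1$ is the polynomial $(1-\zeta^q)^N$ in the single variable $\zeta=z^b$.
By unique factorization and $\ord g=0$, we get $g=G(\zeta)$ for some polynomial $G$ dividing $(1-\zeta^q)^N$.

The order of $\hat g$ at $2\pi\ell/a$ is the multiplicity of $e^{2\pi\mathrm{i}\ell/q}$ as a root of $G$.
This is a $q$-periodic function of $\ell$, whose mean value is $(\deg G)/q=(\deg g)/a$.
It is at most $\min\ens{N,o_\ell}$, because $g$ divides $k_1$ and $k_2$.
\end{proof}

In the situation of Theorem \ref{main thm} \ref{item thomae}, the system \eqref{can syst} says that $\varphi$ has two periods, and a greatest common divisor appears for the same reason as in the theorem of Fine and Wilf \cite{FW65}.
For \ref{item dioph}, we read an integer $N$ as the value of $(1-\zeta^N)/(1-\zeta)$ at $\zeta=1$. Variants of this device are classical in undecidability proofs, see e.g. \cite{Den78,Don25}.
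For \ref{item NP}, we use Plaisted's encoding of satisfiability by sparse polynomials \cite{Pla84}.

\begin{proof}[Proof of Theorem \ref{main thm}]
In each case we choose $k_1,k_2$ as in \ref{ex model} of Example \ref{examples}, define $c_1,c_2$ by \eqref{c from k}, and apply \eqref{model formula}.
\begin{enumerate}[1)]
\item
\emph{The value in \ref{item thomae}.}
Here $k_1=1-z^{1/4}$ and $k_2=1-z^{\alpha/4}$, so that $\Tinf=5/4+\Delta(k_1,k_2)$.
In Lemma \ref{lem zeros}, $o_\ell\geq1$ if, and only if, $\ell\alpha\in\Z$.
Hence $\Delta=0$ if $\alpha$ is irrational, and $\Delta\leq1/(4q)$ if $\alpha$ has denominator $q$.
In the second case $1-z^{1/(4q)}$ is a common divisor, so equality holds.

\item
\emph{The critical time in \ref{item thomae}.}
We use Proposition \ref{prop red} \ref{red exact} with $T=\Tinf$, for which
$$I_1(T)=(1/4-\Delta,1),\qquad I_2(T)=(3/4-\Delta,1).$$
If $\alpha$ is irrational, $\varphi=\ind_{(0,1)}$ solves \eqref{can syst}, so \eqref{obs} fails.

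Let $\alpha$ be rational and $\varphi\in L^2(0,1)$. Denote by $E$ the sum in \eqref{obs}, and by $\tilde\varphi$ the $1/4$-periodic extension of $\varphi|_{(0,1/4)}$.
The term $j=1$ shows that the $L^2$ norms of $\varphi-\tilde\varphi$ on $(0,1)$ and of $\tilde\varphi$ on $(1/4-\Delta,1/4)$ are $O(E)$.
The term $j=2$ then shows that the norm of $\tilde\varphi-\tilde\varphi(\cdot-\alpha/4)$ on the full period $(3/4,1)$ is $O(E)$.
Modulo $1/4$, the first $q$ translates by $\alpha/4$ of an interval of length $\Delta=1/(4q)$ cover a period.
Hence \eqref{obs} holds.

\item
\emph{The construction in \ref{item dioph}.}
Fix an integer $D\geq\max\ens{1,\deg P}$ and let
$$\tilde P(X_0,\ldots,X_r)=X_0^DP(X_1/X_0,\ldots,X_r/X_0).$$
Set $\kappa=1/(24(D+1)(r+1))$ and $v_s=1-z^{\kappa\theta_s}$ for $0\leq s\leq r$. Define
$$
S_0=(v_0v_1\cdots v_r)^{D+1},\qquad S_s=v_0^Dv_s\quad(1\leq s\leq r),\qquad S_{r+1}=\tilde P(v_0,\ldots,v_r).
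$$
With $a=\kappa\theta_0$, we take
$$
k_1=z^{1/6-a/2}\,v_0^{2D+2},\qquad k_2=z^{\deg S_0}\sum_{s=0}^{r+1}S_sS_s^\star.
$$
We have $\deg S_0=(D+1)\kappa(\theta_0+\cdots+\theta_r)\leq1/24$, and $\deg S_s<\deg S_0$ for $s\geq1$.
Therefore $k_2\in\Pol$, its constant term is $\pm1$, and $\deg k_2\leq1/12$.
Also $\deg k_1=1/6+(2D+3/2)a\leq1/4$.

Expanding the products writes $k_1,k_2$ as sums of monomials. Their coefficients are integers independent of $\theta$, and their exponents are rational affine functions of $\theta$ with values in $[0,1/4]$.
Through \eqref{c from k}, this gives the heights and interfaces of the statement, computed from $P$.
By \eqref{model formula},
\begin{equation}\label{T dioph}
\Tinf=\frac43+\Delta(k_1,k_2)-\left(2D+\frac32\right)a.
\end{equation}

\item
\emph{The equivalence in \ref{item dioph}.}
Let $\xi_\ell=2\pi\ell/a$, which is a simple zero of $\hat v_0$.
Since $|\hat k_2|=\sum_s|\hat S_s|^2$, the order $o_\ell$ of $\hat k_2$ at $\xi_\ell$ is twice the smallest order of the $\hat S_s$ at this point.

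Suppose first that some ratio $\theta_s/\theta_0$ is not an integer.
The integers $\ell$ with $\hat v_s(\xi_\ell)=0$ form a proper subgroup of $\Z$, so they have density at most $1/2$.
For every other $\ell$, $\hat S_s$ has order $D$ at $\xi_\ell$, and $o_\ell\leq2D$.
Lemma \ref{lem zeros} gives $\Delta\leq(2D+1)a$, whence $\Tinf<4/3$ by \eqref{T dioph}.

Suppose now that $\theta_s=N_s\theta_0$ with positive integers $N_1,\ldots,N_r$.
With $\zeta=z^a$,
$$S_{r+1}=v_0^D\,P\left(\frac{1-\zeta^{N_1}}{1-\zeta},\ldots,\frac{1-\zeta^{N_r}}{1-\zeta}\right).$$
The last factor is a polynomial in $\zeta$ whose value at $\zeta=1$ is $P(N_1,\ldots,N_r)$.
If this value is not zero, then $o_\ell\leq2D$ for every $\ell$. So $\Delta\leq2Da$ and again $\Tinf<4/3$.
If it is zero, then every $S_s$ is a polynomial in $\zeta$ divisible by $v_0^{D+1}$.
Since $v_0^\star=-\zeta^{-1}v_0$, it follows that $k_2$ is a polynomial in $\zeta$ divisible by $v_0^{2D+2}$.
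Thus $\Delta\geq(2D+2)a$ and $\Tinf>4/3$.
This proves the equivalence.

Every $r$-tuple of positive integers is of the form $(\theta_1/\theta_0,\ldots,\theta_r/\theta_0)$ for some $\theta\in(0,1)^{r+1}$.
Hence all the systems of the family are null controllable in time $4/3$ if, and only if, $P$ has no zero in positive integers.
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat93}, no algorithm decides this property of $P$.

\item
\emph{Proof of \ref{item NP}.}
Consider a Boolean formula in $r$ variables, in conjunctive normal form with three literals per clause.
Let $\pi_1<\cdots<\pi_r$ be the first $r$ primes and let $N$ be their product.
To an $N$-th root of unity $\omega$ we associate the assignment in which the $s$-th variable is true if, and only if, $\omega^{N/\pi_s}=1$.
Every assignment arises in this way, by the Chinese remainder theorem.

To the $s$-th variable and to its negation we associate, respectively, the polynomials
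$$1-\zeta^{N/\pi_s}\qquad\text{and}\qquad\sum_{\nu=0}^{\pi_s-1}\zeta^{\nu N/\pi_s}.$$
Each of them vanishes at $\omega$ exactly when the literal is true.
For a clause $C$, let $S_C$ be the product of the polynomials of its three literals.
It has degree at most $3N$ and at most $\pi_r^3$ terms, and it vanishes at $\omega$ exactly when $C$ is satisfied.
Set $S_0=(1-\zeta^N)^4$, $\zeta=z^{1/(32N)}$, $\eta=\frac16-\frac1{32}+\frac1{64N}$ and
$$k_1=z^\eta(1-\zeta^N),\qquad k_2=\zeta^{4N}\Big(S_0S_0^\star+\sum_CS_CS_C^\star\Big).$$
Then $k_2$ is a polynomial in $\zeta$ with constant term $1$, and $k_1,k_2$ have degree at most $1/4$ in $z$.
By \eqref{model formula},
$$\Tinf=\frac43-\frac1{64N}+\Delta(k_1,k_2).$$
The common complex roots of $1-\zeta^N$ and $k_2$ are the $\omega$ whose assignment satisfies the formula.
If there is one, these polynomials have a nonconstant common factor in $\R[\zeta]$. So $\Delta\geq1/(32N)$ and $\Tinf>4/3$.
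If there is none, Lemma \ref{lem zeros} gives $\Delta=0$, so $\Tinf<4/3$.

The system is therefore null controllable in time $4/3$ if, and only if, the formula is unsatisfiable.
Since $\pi_r$ and $\log N$ are polynomially bounded in $r$, the heights and interfaces are computed in polynomial time.
Unsatisfiability of such formulas is coNP-complete, which concludes the proof. \qedhere
\end{enumerate}
\end{proof}

\section{Extensions and open problems}\label{sect ext}

Theorem \ref{main thm} carries over to the general class for every $m\geq2$ and $p\geq1$, with $Q=0$.
It suffices to add to \eqref{model} uncoupled equations with constant speeds smaller than $-2$ or larger than $1$, since these are null controllable in a time smaller than $1$.

The jumps can also be smoothed out, by the tool used in \cite{HO21b}.
The Titchmarsh convolution theorem \cite[Theorem VII]{Tit26} implies the following.
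If $\rho,\beta\in L^1(0,1)$, if $\int_0^\tau\rho(\sigma)\beta(\tau-\sigma)\,d\sigma=0$ for a.e. $\tau\in(0,1)$, and if $\rho$ is not a.e. zero on any interval $(0,\epsilon)$, then $\beta=0$.

\begin{proposition}\label{prop smooth}
Let $k_1,k_2\in\Pol$.
Let $\rho\in L^\infty(\R)$ vanish in $(-\infty,0)$ and not be a.e. zero on any interval $(0,\epsilon)$.
Consider \eqref{model} with
$$c_j(x)=(k_j*\rho)(\psi_j(x)),\quad j=1,2.$$
Then the set of times in which this system is null controllable does not depend on $\rho$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem lower} we may assume that $T\geq1$.
Let $w\in W_T$.
We have $Y_j=w_j$ for $j=1,2$, and $Y_3(t,1)=0$ for $t>T$.
Each $\psi_j'$ is constant and $\psi_j(1)>1$. Hence, for $t\in(T-1,T)$, the equation \eqref{sideways} gives
$$
Y_3(t,1)=\int_0^{T-t}\rho(\sigma)\,v(t+\sigma)\,d\sigma,
\qquad v(t)=\sum_{j=1}^2\frac1{\psi_j'}\sum_ak_{j,a}\,w_j(t+a).
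$$
By the Titchmarsh theorem with $\beta=v(T-\cdot)$, we have $w\in Z_T$ if, and only if, $v=0$ in $(T-1,T)$.
This condition involves neither $\rho$ nor $w_3$.
The same is true of the first two components of $Aw$, and $w_3$ can give any value to the third one.
So $\NC_T=A(Z_T)$ does not depend on $\rho$.
\end{proof}

The choice $\rho=\ind_{(0,+\infty)}$ gives \eqref{c from k}.
The choice $\rho(t)=e^{-1/t}$ for $t>0$ gives the same control times as in Theorem \ref{main thm} \ref{item thomae} and \ref{item dioph}, with couplings that are jointly $C^\infty$ in $x$ and in the parameters $\alpha$ or $\theta$.

We leave two questions open.
The first is whether null controllability in a given rational time is decidable for a single system \eqref{model}-\eqref{steps} with algebraic interfaces, when the smallness condition of Theorem \ref{thm formula} \ref{item gcd} fails.
The second concerns one control and several positive speeds, the case raised in \cite[Section 5]{HO21b}.
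Our constructions need two controls, and we do not know whether arithmetic can enter the minimal time in that case.

\end{document}
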